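\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ng}{N_{\mathrm g}}
\newcommand{\KH}{K^{\mathrm H}}
\newcommand{\Kxc}{K^{\mathrm{xc}}}
\newcommand{\Kb}{\bar K}
\newcommand{\Xt}{\widetilde X}
\newcommand{\Et}{\widetilde{\mathcal E}}
\newcommand{\Ft}{\widetilde F}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spectral sparsification of the dielectric operator for linear response in plane-wave electronic structure calculations}
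\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear response calculations in density functional theory solve the Dyson equation $\E\delta\rho=\chi_0\delta V_0$, where each application of $\chi_0$ costs one Sternheimer equation for each of the $N$ occupied orbitals. We prove that these orbitals can be replaced by $O(\theta^{-3}(1+U/\eta))$ random linear combinations, up to two logarithmic factors. For a ground state with stability constant $\gamma$, this changes $\E$ by a relative error of at most $2\theta/\gamma$ in a natural operator norm, with high probability. Here $U$ depends only on the maximal orbital density, the exchange-correlation kernel and the aspect ratio of the cell. The energy $\eta$ is of the order of the gap for an insulator, and of the Fermi--Dirac temperature for a metal with sufficiently many bands. No homogeneity of the material or locality of the Hamiltonian is assumed. The result is a black-box preconditioner with guaranteed condition number. Suppose further that the material parameters are at most polylogarithmic in $N$ and the Sternheimer condition numbers are $O(N)$. Then we solve the Dyson equation to any expected accuracy with $1+o(1)$ times the Hamiltonian applications that the standard conjugate gradient bound allots to a \emph{single} application of $\chi_0$. For fixed accuracy $o(N)$ applications suffice. The analysis is for one $\bm k$-point and exact arithmetic.
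\end{abstract}

\noindent\textbf{Key words.} Density-functional perturbation theory, Dyson equation, nested linear problems, stochastic orbitals, spectral sparsification, preconditioning

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65F10, 65Z05, 68W20, 81-08

\section{Introduction}

Many quantities that Kohn--Sham density functional theory (DFT) is asked to predict, such as phonon frequencies and polarisabilities, are derivatives of the ground state. Density functional perturbation theory (DFPT) \cite{Baroni} reduces their computation to the Dyson equation
\begin{equation}\label{eq:dyson}
\E\,\delta\rho=\chi_0\,\delta V_0,\qquad \E=I-\chi_0K,
\end{equation}
for the density response $\delta\rho$ to a potential $\delta V_0$. Here $K$ is the Hartree-exchange-correlation kernel and $\chi_0$ the independent-particle susceptibility. In a plane-wave basis, applying $\chi_0$ means iteratively solving one Sternheimer equation (SE) for each of the $N$ occupied orbitals. The number of Hamiltonian applications is thus a product of three factors: outer iterations, orbitals and inner iterations.

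Herbst and Sun \cite{HS} address the last factor. They bound the effect of inexact SE solutions on $\E$ and use inexact GMRES \cite{SiSz} to choose each tolerance, which saves about 40\% of the work. Their metallic test cases nevertheless take several hundred Hamiltonian applications per orbital. The first factor is the domain of preconditioning. The usual preconditioners model a particular source of ill-conditioning, such as bulk metallic screening \cite{Kerker}, its inhomogeneous version \cite{LinYang,HL}, or magnetic instabilities \cite{BLT}. Size-independent convergence has been proved for a Kerker-type scheme near a periodic crystal at positive temperature \cite{Levitt}. Alternatively one may assemble an explicit approximation of $\chi_0$ \cite{AG}, or compress it across many perturbations \cite{LXY}.

In this work we push the question of \cite{HS} one step further and ask how many SEs have to be solved at all. Our main result (Theorem~\ref{thm:main}) is that $\chi_0$ has a \emph{spectral sparsifier}. We build an operator $\widetilde\chi_0$ from $O(\theta^{-3}(1+U/\eta))$ random combinations of occupied orbitals, up to logarithmic factors, such that with high probability
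\begin{equation}\label{eq:intro}
(1-\theta)(\Kb^{-1}-\chi_0)\preceq \Kb^{-1}-\widetilde\chi_0\preceq(1+\theta)(\Kb^{-1}-\chi_0).
\end{equation}
Here $\Kb$ is a positive majorant of $K$. In the Hartree approximation $\Kb=K$, so that $\Kb^{-1}-\chi_0=\E K^{-1}$. The constant $U$ is determined by the maximal orbital density, the exchange-correlation kernel and the aspect ratio of the cell, while $\eta$ measures the gap or the temperature (Section~\ref{sec:param}). The theorem holds for every Hermitian Hamiltonian, with Fermi--Dirac smearing or with a gap at zero temperature. It therefore covers metals, insulators, interfaces and disordered materials alike. The divergence of the Coulomb kernel at long wavelengths does not appear. The reason is that the sampling error is governed by a Fock exchange operator, which orthonormality of the orbitals keeps bounded as the cell grows.

For stable ground states this has two consequences. First, $I-\widetilde\chi_0K$ is a preconditioner with condition number at most $3$ in a natural norm, and it uses no model of the material (Corollary~\ref{cor:prec}). Second, the outer iteration becomes asymptotically free. Under the growth assumptions of Corollary~\ref{cor:cost}, we solve \eqref{eq:dyson} to any expected accuracy within $1+o(1)$ times the conjugate gradient (CG) bound for forming its right-hand side. At fixed accuracy, the number of Hamiltonian applications per orbital tends to zero.

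Random combinations of orbitals are not new. They underlie stochastic DFT \cite{BNR}, and in stochastic time-dependent DFT and $GW$ a small, size-independent number of them is observed to suffice \cite{Gao,sGW}. Drawing them within energy slices is the idea behind stochastic pseudobands \cite{Altman}. Cai and Lindsey \cite{CL} analyse stochastic Hartree theory for the ground-state energy. We are not aware of an earlier operator-norm guarantee of the type \eqref{eq:intro}. The notion of approximation comes from graph sparsification \cite{SpSr}, and preconditioning with a sketch from \cite{RT}. Our probabilistic tools are those of \cite{Buchholz,Tropp}.

Section~\ref{sec:framework} sets up the problem. Section~\ref{sec:sparse} constructs and analyses the sparsifier, and Section~\ref{sec:solver} turns it into a solver.

\section{Mathematical framework}\label{sec:framework}

\subsection{Plane-wave discretisation}

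Let $\Omega$ be the periodic cell spanned by $\bm a_1,\bm a_2,\bm a_3$. Set $L=\max_i\|\bm a_i\|$ and $\alpha=L^3/|\Omega|$, so that $\alpha=1$ for a cube. For $\bm G$ in the reciprocal lattice let $e_{\bm G}=|\Omega|^{-1/2}\mathrm e^{\mathrm i\bm G\cdot\bm r}$. We use the inner product of $L^2(\Omega)$ and write $\|x\|_A^2=\ip{x}{Ax}$.

Orbitals lie in the complex span $\X$ of finitely many plane waves. Densities and potentials lie in the space $\V$ of real functions spanned by a second finite set of plane waves. This set is symmetric under $\bm G\mapsto-\bm G$ and large enough to represent all products $\bar uv$ with $u,v\in\X$. We set $\Ng=\dim\V$ and denote by $\V_0$ the functions of zero mean. Operators on these spaces are extended by zero to $L^2(\Omega)$. We consider spin-paired electrons and a single $\bm k$-point, and assume exact arithmetic.

Of the Hamiltonian $H$ we only use that it is Hermitian on $\X$. Let $\phi_n$ be orthonormal eigenvectors with eigenvalues $\epsilon_1\le\epsilon_2\le\cdots$. The first $N<\dim\X$ orbitals are occupied and assumed known. Put
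\[
g_n=\epsilon_{N+1}-\epsilon_n,\qquad g=g_N,\qquad W=g_1,
\]
and assume $g>0$ as in \cite{HS}. In a metal $g$ is merely a level spacing. For $n\le N$ the occupations are $f_n=2/(1+\mathrm e^{(\epsilon_n-\epsilon_{\mathrm F})/T})$ at temperature $T>0$, and $f_n=2$ at $T=0$.

\subsection{Density functional perturbation theory}

Let $Q$ project onto the unoccupied part of $\X$, and let $A_n=Q(H-\epsilon_n)Q$ with pseudoinverse $A_n^\dagger$. The SEs for a potential $V$ read
\begin{equation}\label{eq:SE}
A_nz_n=-Q(V\phi_n),\qquad z_n\in\range(Q),\quad n=1,\dots,N.
\end{equation}
It is convenient to describe the susceptibility of \cite{CHKLS,HS} through its quadratic form. Define
\begin{equation}\label{eq:F}
F(V)=\sum_{n=1}^N2f_n\ip{V\phi_n}{A_n^\dagger V\phi_n}
+\sum_{m,n=1}^Nw_{mn}|\ip{\phi_m}{V\phi_n}|^2,\qquad
w_{mn}=\frac{f_n-f_m}{\epsilon_m-\epsilon_n}.
\end{equation}
The quotient is understood as a limit if $\epsilon_m=\epsilon_n$, and $w_{mn}=0$ at $T=0$. Then $X=-\chi_0$ is the positive semidefinite operator on $\V_0$ given by
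\begin{equation}\label{eq:X}
\ip{V}{XV}=\min_{c\in\mathbb R}F(V-c),
\end{equation}
where the minimiser is the shift of the Fermi level. The first sum in \eqref{eq:F} does not depend on $c$. Hence $X=X^Q+X^P$, where $X^Q$ requires the SEs and $X^P$ is an explicit sum over occupied states.

The kernel $K=\KH+\Kxc$ is symmetric on $\V_0$. The Hartree part multiplies $e_{\bm G}$ by $4\pi/\|\bm G\|^2$ for $\bm G\ne0$ and vanishes on constants. We fix a bounded function $k\ge0$ with
\[
|\ip{\sigma}{\Kxc\sigma}|\le\int_\Omega k\sigma^2\qquad(\sigma\in\V_0).
\]
For a local kernel one can take its absolute value, and the constant $\|\Kxc\|$ is always admissible. Define $\widehat K$ on $\V$ by $\ip{\sigma}{\widehat K\sigma}=\ip{\sigma}{\KH\sigma}+\int k\sigma^2$, and let $\Kb$ be its compression to $\V_0$. Then $\Kb\succ0$ and $-\Kb\preceq K\preceq\Kb$. Equation \eqref{eq:dyson} is posed on $\V_0$, with $\E=I+XK$.

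As in \cite{HS}, cost is measured in applications of $H$. Each $A_n$ comes with a Hermitian positive definite preconditioner and known bounds on the preconditioned spectrum, whose ratio we call $\kappa_n$. For $0<a\le b$ the scaled Chebyshev polynomial $\psi$ of degree $m$ satisfies
\begin{equation}\label{eq:cheb}
\psi(0)=1,\qquad |\psi|\le2\exp\big(-2m\sqrt{a/b}\,\big)\quad\text{on }[a,b],
\end{equation}
see \cite[Section 6.11]{Saad}. Thus $m_n(\tau)$ steps of CG or Chebyshev iteration reduce the $A_n$-norm error in \eqref{eq:SE} by a factor $\tau$, where
\begin{equation}\label{eq:cost}
m_n(\tau)=\Big\lceil\tfrac12\sqrt{\kappa_n}\,\log\tfrac2\tau\Big\rceil,\qquad
\mathcal N(\tau)=\sum_{n=1}^Nm_n(\tau).
\end{equation}
The number $\mathcal N(\tau)$ is the standard bound for one application of $\chi_0$.

\subsection{Material parameters and norms}\label{sec:param}

Let $\rho_P=\sum_{n\le N}|\phi_n|^2$ and $\bar\rho=\|\rho_P\|_\infty$. Our bounds involve
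\begin{equation}\label{eq:param}
U=6(\alpha^2\bar\rho)^{1/3}+\|k\rho_P\|_\infty,\qquad
\frac1\eta=\frac2T+\max_{n\le N}\frac{2f_n}{g_n},\qquad
\ell=\log\Big(\mathrm e+\frac Wg+\frac WT\Big),
\end{equation}
where the terms containing $T$ are omitted at $T=0$. For an insulator $\eta=g/4$. For a metal $\eta\ge T/8$ as soon as enough bands are kept that $f_NT\le g$. Indeed, for each $n$ either $g_n\ge T$ or $f_n\le\mathrm ef_N$.

The coefficient of every $|\ip{\phi_m}{V\phi_n}|^2$ in \eqref{eq:F} is at most $1/\eta$. Hence $\ip{V}{XV}\le\eta^{-1}\int\rho_PV^2$ for all real $V\in L^2(\Omega)$. Since $\|\KH\|\le L^2/\pi$, we obtain
\begin{equation}\label{eq:crude}
\|X^{1/2}kX^{1/2}\|\le U/\eta,\qquad \|X^{1/2}\Kb X^{1/2}\|\le(\bar\rho L^2+U)/\eta.
\end{equation}

We call the ground state \emph{stable with constant} $\gamma\in(0,1]$ if
\begin{equation}\label{eq:stable}
I+X^{1/2}KX^{1/2}\succeq\gamma\,\big(I+X^{1/2}\Kb X^{1/2}\big).
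\end{equation}
In the Hartree approximation ($k=0$) this holds with $\gamma=1$. In general the left-hand side has the same eigenvalues as $\E$. If these are at least $\gamma_0>0$, then $\Kb\preceq K+2k$ and \eqref{eq:crude} give \eqref{eq:stable} with $\gamma^{-1}=1+2U/(\eta\gamma_0)$.

We measure potentials in the norm $\|\cdot\|_M$ and residuals in $\|\cdot\|_{M^{-1}}$, where
\[
M=\Kb^{-1}+X.
\]

\begin{lemma}\label{lem:stab}
Assume \eqref{eq:stable}. For every $x\in\V_0$,
\[
\max\{\|x\|_{\Kb},\|Kx\|_M\}\le\frac2\gamma\|\E x\|_{M^{-1}}.
\]
In particular $\E$ is invertible. The total potential $V_\star=\delta V_0+K\delta\rho$ satisfies $\|V_\star\|_M\le\frac2\gamma\|\delta V_0\|_{\Kb^{-1}}$.
\end{lemma}

\begin{proof}
Give pairs the norm $|(a,b)|^2=\|a\|^2+\|b\|_{\Kb}^2$. Let $v=M^{-1}\E x$, $a=X^{1/2}v$ and $b=\Kb^{-1}v$. Then $\E x=X^{1/2}a+b$ and $|(a,b)|=\|\E x\|_{M^{-1}}$. With $y=a-X^{1/2}Kx$ we have
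\[
x=b+X^{1/2}y,\qquad (I+X^{1/2}KX^{1/2})y=a-X^{1/2}Kb.
\]
Testing the second identity with $y$ and using \eqref{eq:stable} gives $\gamma|(y,X^{1/2}y)|\le|(a,b)|$. Therefore the pair $(X^{1/2}Kx,x)=(a,b)+(-y,X^{1/2}y)$ has norm at most $\frac2\gamma|(a,b)|$. This norm dominates $\|x\|_{\Kb}$, and it dominates $\|Kx\|_M$ because $\|Kx\|_{\Kb^{-1}}\le\|x\|_{\Kb}$. Finally $\delta\rho=-XV_\star$ implies $V_\star=(\E^{-1})^*\delta V_0$, so the last claim is dual to the bound on $\|x\|_{\Kb}$.
\end{proof}

\section{A sparsified dielectric operator}\label{sec:sparse}

\subsection{Why naive sampling can fail}

The obvious way to solve fewer SEs is to skip some orbitals. In a gas of well-separated molecules, however, skipping the orbitals of one molecule removes its entire response. Orbitals should therefore be mixed rather than selected.

Mixing produces a Monte Carlo error in $\chi_0$ of order $s^{-1/2}$ for $s$ samples. In $\E$ this error is multiplied by $K$, whose norm grows like $L^2$, which suggests that $s$ must grow like a power of $L$. To see that it need not, we measure the error relative to $M$ from the start.

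\subsection{Construction of the sparsifier}

Fix an accuracy $\theta\in(0,1)$. Orbitals can share an SE only if they share its operator, so we first separate variables in \eqref{eq:F}. We use energy shells for the first sum and an imaginary-time integral, as in the space-time method \cite{RGN}, for the second. Let $h=\theta/8$. A \emph{block} $j$ consists of weights $p_{jn}\in[0,1]$ for $n\le N$ and an operator $R_j\succeq0$ on $\X$.

\paragraph{Sternheimer blocks.}
Group the indices $n\le N$ by the value of $\lfloor\log(g_n/g)/\log(1+h)\rfloor$. For a nonempty group $I_j$ let $n_j=\min I_j$. Let $Z_j$ be the approximation of $A_{n_j}^\dagger$ given by $m_{n_j}(h)$ preconditioned Chebyshev steps from a zero initial guess. It is linear and Hermitian, and $(1-h)A_{n_j}^\dagger\preceq Z_j\preceq(1+h)A_{n_j}^\dagger$ by \eqref{eq:cheb}. Set
\[
R_j=2f_{n_j}Z_j,\qquad p_{jn}=f_n/f_{n_j}\ \text{ for }n\in I_j,\qquad p_{jn}=0\ \text{ otherwise}.
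\]

\paragraph{Thermal blocks.}
These are present only if $T>0$. Let $\beta=1/T$ and
\[
a_n(t)=\frac{\mathrm e^{t(\epsilon_n-\epsilon_{\mathrm F})}}{1+\mathrm e^{\beta(\epsilon_n-\epsilon_{\mathrm F})}}\in[0,1],\qquad 0\le t\le\beta.
\]
Partition $[0,\beta]$ by those points $((1+h)^i-1)/W$, $i\ge0$, that lie in it and by their images under $t\mapsto\beta-t$. For a cell with midpoint $t_j$ and length $\Delta_j$ set
\[
R_j=2\Delta_j\sum_{m=1}^Na_m(t_j)|\phi_m\rangle\langle\phi_m|,\qquad p_{jn}=a_n(\beta-t_j).
\]

\begin{lemma}\label{lem:sep}
There are $J\le30\ell/\theta$ blocks, and $\|R_j\|\le2/\eta$ for each. The form $F_0(V)=\sum_{j,n}p_{jn}\ip{V\phi_n}{R_jV\phi_n}$ satisfies $|F_0(V)-F(V)|\le\frac\theta4F(V)$.
\end{lemma}

\begin{proof}
Since $\log(1+h)\ge\theta/9$, we have $J\le3+27\ell/\theta$. The norm bound follows from \eqref{eq:param}. For $n\in I_j$ and $m>N$, the ratio $(\epsilon_m-\epsilon_{n_j})/(\epsilon_m-\epsilon_n)$ lies between $1$ and $g_{n_j}/g_n\le1+h$. Hence
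\begin{equation}\label{eq:Z}
(1-\theta/4)A_n^\dagger\preceq Z_j\preceq(1+\theta/4)A_n^\dagger\qquad(n\in I_j),
\end{equation}
which settles the first sum in \eqref{eq:F}.

For the second sum, direct integration gives $w_{mn}=2\int_0^\beta a_m(t)a_n(\beta-t)\,\mathrm dt$, and the thermal blocks apply the midpoint rule to this integral. The partition is symmetric, so we may assume $x=\epsilon_n-\epsilon_m\in[0,W]$. The integrand is then a positive multiple of $\mathrm e^{-xt}$. The cell containing $t$ has length at most $h(t+1/W)$. The quadrature error for $\mathrm e^{-xt}$ is therefore at most
\[
\int_0^\beta h\,(t+1/W)\,x\mathrm e^{-xt}\,\mathrm dt\le2h\int_0^\beta\mathrm e^{-xt}\,\mathrm dt,
\]
where we used $\int_0^\beta xt\,\mathrm e^{-xt}\,\mathrm dt\le\int_0^\beta\mathrm e^{-xt}\,\mathrm dt$. Thus each $w_{mn}$ has relative error at most $2h=\theta/4$.
\end{proof}

Now fix a failure probability $\nu\in(0,1)$ and set
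\begin{equation}\label{eq:s}
\lambda=2(1+U/\eta),\qquad s=\big\lceil64\lambda\theta^{-2}\log(2\Ng/\nu)\big\rceil.
\end{equation}
With independent real standard Gaussians $\omega_{jin}$ define $S=Js$ \emph{stochastic orbitals} and their form,
\begin{equation}\label{eq:sketch}
\xi_{ji}=\sum_{n=1}^N\omega_{jin}\sqrt{p_{jn}}\,\phi_n,\qquad
\Ft(V)=\frac1s\sum_{j=1}^J\sum_{i=1}^s\ip{V\xi_{ji}}{R_jV\xi_{ji}}.
\end{equation}
Define $\Xt=-\widetilde\chi_0$ from $\Ft$ as in \eqref{eq:X}, and let $\Et=I+\Xt K$. Explicitly,
\[
\Xt V=\frac1s\sum_{j,i}\Real\Big(\overline{\xi_{ji}}\;R_j\big((V-c)\xi_{ji}\big)\Big),
\]
with the constant $c$ chosen to make the mean vanish. Only the thermal blocks depend on $c$, and these do not involve $H$. One application of $\Xt$ thus amounts to at most $S$ SEs, each solved to the loose tolerance $\theta/8$.

\subsection{Theoretical analysis of the sparsifier}

The physical input is a bound on the exchange operator of the occupied orbitals that does not grow with the volume.

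\begin{lemma}\label{lem:exch}
For $u\in\X$ let $\sigma_n=\Real(\overline{\phi_n}u)$. Then $\sum_{n=1}^N\ip{\sigma_n}{\widehat K\sigma_n}\le U\|u\|^2$.
\end{lemma}

\begin{proof}
Let $\|u\|=1$. The local part is at most $\int k\rho_P|u|^2\le\|k\rho_P\|_\infty$. The Hartree energy of a complex function is the sum of those of its real and imaginary parts. The Hartree part is thus at most
\[
4\pi\sum_{\bm G\ne0}\frac{b_{\bm G}}{\|\bm G\|^2},\qquad
b_{\bm G}=\sum_{n=1}^N|\ip{e_{\bm G}}{\overline{\phi_n}u}|^2=\frac1{|\Omega|}\sum_{n=1}^N|\ip{\phi_n}{\mathrm e^{-\mathrm i\bm G\cdot\bm r}u}|^2.
\]
Bessel's inequality gives $b_{\bm G}\le1/|\Omega|$, and Parseval's identity gives $\sum_{\bm G}b_{\bm G}=\int\rho_P|u|^2\le\bar\rho$.

Label $\bm G$ by the integers $m_i=\bm G\cdot\bm a_i/2\pi$, so that $\|\bm G\|\ge2\pi\|\bm m\|_\infty/L$. For $r\ge1$ there are $24r^2+2\le26r^2$ labels with $\|\bm m\|_\infty=r$. Use the first bound for $\|\bm m\|_\infty\le r_0$ and the second for the rest. For every real $r_0>0$ this gives
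\[
4\pi\sum_{\bm G\ne0}\frac{b_{\bm G}}{\|\bm G\|^2}\le\frac{L^2}\pi\Big(\frac{26r_0}{|\Omega|}+\frac{\bar\rho}{r_0^2}\Big).
\]
For $r_0^3=\bar\rho|\Omega|/13$ the right-hand side equals $\frac{39}{13^{1/3}\pi}(\alpha^2\bar\rho)^{1/3}\le6(\alpha^2\bar\rho)^{1/3}$.
\end{proof}

We next write $\Ft$ in terms of Gaussian matrices. The Fermi level shift forces us to keep the constant functions. For $V\in\V$ with mean-free part $V^0$ put
\[
D(V)=\ip{V^0}{\Kb^{-1}V^0}.
\]
Since $\Kb$ is injective, $\V'=\widehat K\V_0$ is a complement of the constants in $\V$. If $V=\widehat K\sigma'$ with $\sigma'\in\V_0$, then $D(V)=\ip{\sigma'}{\widehat K\sigma'}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:CS}
\ip\sigma V^2\le\ip{\sigma}{\widehat K\sigma}\,D(V)\qquad(\sigma\in\V,\ V\in\V').
\end{equation}
If $T>0$, then $F(1)>0$ and we set $\W=\V$. If $T=0$, all our forms are invariant under adding constants and we set $\W=\V'$. In both cases we equip $\W$ with the Euclidean norm $(D+F)^{1/2}$. We regard $\X$ as a real space with inner product $\Real\ip\cdot\cdot$ and define
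\[
B_{jn}:\W\to\X,\qquad B_{jn}V=\sqrt{p_{jn}}\,R_j^{1/2}(V\phi_n).
\]

\begin{lemma}\label{lem:var}
With adjoints taken in these inner products,
\begin{equation}\label{eq:var}
\sum_{j,n}B_{jn}^*B_{jn}\preceq2I,\qquad \sum_nB_{jn}B_{jn}^*\preceq\lambda I\quad\text{for every }j.
\end{equation}
\end{lemma}

\begin{proof}
The first bound is $F_0\le2(D+F)$, which follows from Lemma~\ref{lem:sep}. For the second take a unit vector $v\in\X$, and let $u=R_j^{1/2}v$ and $\sigma_n=\Real(\overline{\phi_n}u)$. The vector $B_{jn}^*v$ represents the functional
\[
V\mapsto\Real\ip v{B_{jn}V}=\sqrt{p_{jn}}\,\ip{\sigma_n}V.
\]
By \eqref{eq:CS}, its orthogonal projection onto $\V'$ has squared norm at most $\ip{\sigma_n}{\widehat K\sigma_n}$. By Lemma~\ref{lem:exch} these terms sum to at most $U\|u\|^2\le2U/\eta$.

The orthogonal complement of $\V'$ in $\W$ is trivial or spanned by one unit vector $V_\perp$. It contributes at most $\sum_n\|B_{jn}V_\perp\|^2\le2$. Hence $\sum_n\|B_{jn}^*v\|^2\le2U/\eta+2=\lambda$.
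\end{proof}

The following inequality combines known techniques. Its proof is in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Let $B_{jn}$ be real matrices with $d$ columns that satisfy \eqref{eq:var} for some $\lambda\ge2$. Let $\Gamma_{ji}=\sum_n\omega_{jin}B_{jn}$ for $i=1,\dots,s$, with independent standard Gaussians $\omega_{jin}$. For $0<t\le1$,
\[
\mathbb P\bigg(\Big\|\frac1s\sum_{j,i}\Gamma_{ji}^*\Gamma_{ji}-\sum_{j,n}B_{jn}^*B_{jn}\Big\|\ge t\bigg)\le2d\exp\Big(-\frac{st^2}{32\lambda}\Big).
\]
\end{lemma}

We can now prove our main result.

\begin{theorem}[Sparsification of the susceptibility]\label{thm:main}
Let $H$ be any Hermitian operator on $\X$ with $g>0$, occupied according to the Fermi--Dirac function or at $T=0$. Let $\theta,\nu\in(0,1)$. The construction \eqref{eq:sketch} uses
\begin{equation}\label{eq:count}
S\le C\,\theta^{-3}\Big(1+\frac U\eta\Big)\,\ell\,\log\frac{2\Ng}\nu
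\end{equation}
stochastic orbitals, where $C$ is an absolute constant. With probability at least $1-\nu$,
\begin{equation}\label{eq:main}
(1-\theta)(\Kb^{-1}+X)\preceq\Kb^{-1}+\Xt\preceq(1+\theta)(\Kb^{-1}+X).
\end{equation}
\end{theorem}

\begin{proof}
The count follows from Lemma~\ref{lem:sep} and \eqref{eq:s}. On $\W$ we have $\Ft(V)=\frac1s\sum_{j,i}\|\Gamma_{ji}V\|^2$ and $F_0(V)=\sum_{j,n}\|B_{jn}V\|^2$. Apply Lemmas~\ref{lem:var} and~\ref{lem:conc} with $t=3\theta/4$ and $d\le\Ng$. With probability at least $1-\nu$ we get $|\Ft-F_0|\le\frac34\theta(D+F)$ on $\W$, and hence on $\V$. Together with Lemma~\ref{lem:sep} this yields
\[
(1-\theta)(D+F)\le D+\Ft\le(1+\theta)(D+F)\qquad\text{on }\V.
\]
Evaluate at $V-c$ with $V\in\V_0$ and minimise each of the three terms over $c$. Since $D(V-c)=\ip V{\Kb^{-1}V}$, we obtain \eqref{eq:main}.
\end{proof}

\begin{remark}[Sharpness]
For general $H$ the linear dependence on $U/\eta$ is necessary, however the $\xi_{ji}$ are chosen. Take a cube with $T=0$ and $k=0$. Let $\X$ be spanned by the plane waves with labels $\|\bm m\|_\infty\le r$, and let $H=g|e_{\bm0}\rangle\langle e_{\bm0}|$ and $N=(2r+1)^3-1$. Choose $g$ so that $1/\eta=6\pi r^2L$. On the $N$-dimensional real space $\X\cap\V_0$ we have $X=(\eta L^3)^{-1}I\succeq2\Kb^{-1}$. For $\theta\le1/2$, \eqref{eq:main} therefore forces $\Xt$ to have rank at least $N$. Since $Q$ has rank one, each term of $\Ft$ has rank at most two. Thus $S\ge N/2$, whereas $U/\eta=36\pi r^2N^{1/3}\le9\pi N$.
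\end{remark}

\subsection{Preconditioning the Dyson equation}

Inequality \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:opnorm}
\|(\Xt-X)V\|_{M^{-1}}\le\theta\|V\|_M\qquad(V\in\V_0).
\end{equation}
This also controls the dielectric operator when $K$ is indefinite.

\begin{corollary}\label{cor:prec}
Assume \eqref{eq:stable} and \eqref{eq:main}. In the operator norm induced by $\|\cdot\|_{M^{-1}}$,
\[
\|\Et\E^{-1}-I\|\le2\theta/\gamma.
\]
If $\theta\le\gamma/4$, then $\Et$ is invertible and $\E\Et^{-1}$ has condition number at most $3$ in this norm.
\end{corollary}

\begin{proof}
We have $\Et\E^{-1}-I=(\Xt-X)K\E^{-1}$. Combine \eqref{eq:opnorm} with Lemma~\ref{lem:stab}. If $2\theta/\gamma\le1/2$, then $\|\Et\E^{-1}\|\le3/2$ and $\|\E\Et^{-1}\|\le2$.
\end{proof}

Because $\Xt$ is cheap, we can afford to invert $\Et$ by an unpreconditioned iteration. Set
\[
\Lambda=2+2(\bar\rho L^2+U)/\eta,\qquad m_{\mathrm c}=\big\lceil\sqrt{\Lambda/\gamma}\,\log(8\Lambda/\theta)\big\rceil.
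\]
Let $\psi$ be the polynomial \eqref{eq:cheb} of degree $m_{\mathrm c}$ for $[\gamma/2,\Lambda]$, so that $|\psi|\le\theta/(4\Lambda)$ there. Chebyshev iteration for the sparsified Dyson equation $\Et\sigma=-\Xt v$ returns
\begin{equation}\label{eq:C}
\mathcal Cv=-\Et^{-1}\big(I-\psi(\Et)\big)\Xt v
\end{equation}
after $m_{\mathrm c}$ applications of $\Xt$.

\begin{lemma}\label{lem:coarse}
Assume \eqref{eq:stable} and \eqref{eq:main} with $\theta\le\gamma/4$. For $v\in\V_0$ let $\sigma=\mathcal Cv$ and $d=v+K\sigma$. Then $\|\sigma+Xd\|_{M^{-1}}\le2\theta\|d\|_M$.
\end{lemma}

\begin{proof}
We first show that $\Sigma=I+\Xt^{1/2}K\Xt^{1/2}$ has its spectrum in $[\gamma/2,\Lambda]$. By \eqref{eq:main},
\[
\Xt\preceq X':=(1+\theta)X+\theta\Kb^{-1},
\]
and the upper bound follows from \eqref{eq:crude}. For the lower bound let $x=\Xt^{1/2}y$ with $\|y\|=1$, so that $\ip x{X'^{-1}x}\le1$. Put $a=(1+\theta)X^{1/2}X'^{-1}x$ and $b=\theta\Kb^{-1}X'^{-1}x$. Then $x=X^{1/2}a+b$ and $\|a\|^2/(1+\theta)+\|b\|_{\Kb}^2/\theta\le1$. Young's inequality and \eqref{eq:stable} give
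\begin{align*}
\ip x{Kx}&\ge\ip{X^{1/2}a}{(K-\gamma\Kb)X^{1/2}a}-(1+1/\gamma)\|b\|_{\Kb}^2\\
&\ge-(1-\gamma)\|a\|^2-\tfrac2\gamma\|b\|_{\Kb}^2
\ge-\max\{(1-\gamma)(1+\theta),\,2\theta/\gamma\}\ge\gamma/2-1.
\end{align*}
Hence $\Sigma\succeq(\gamma/2)I$.

Now let $w=\Xt^{1/2}v$. From $\Et\Xt^{1/2}=\Xt^{1/2}\Sigma$ and \eqref{eq:C} we find
\[
\sigma+\Xt d=\Xt^{1/2}\psi(\Sigma)w,\qquad
\Xt^{1/2}d=\Sigma^{-1}\big(I+(\Sigma-I)\psi(\Sigma)\big)w.
\]
Since $\|(\Sigma-I)\psi(\Sigma)\|\le1/2$, the second identity gives $\|w\|\le2\Lambda\|\Xt^{1/2}d\|$. Using $\Xt\preceq2M$ twice, the first gives
\[
\|\sigma+\Xt d\|_{M^{-1}}\le\sqrt2\cdot\frac\theta{4\Lambda}\cdot2\Lambda\cdot\sqrt2\,\|d\|_M=\theta\|d\|_M.
\]
Adding \eqref{eq:opnorm} completes the proof.
\end{proof}

\section{Solving the Dyson equation at the cost of one application of $\chi_0$}\label{sec:solver}

\subsection{Correcting inexact Sternheimer solutions}

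To reach an accuracy beyond $\theta$ we alternate sparsified Dyson solves with partial solves of the true SEs. For $z=(z_n)_{n\le N}$ with $z_n\in\range(Q)$ define
\[
\varrho(z)=\sum_n2f_n\Real(\overline{\phi_n}z_n),\qquad |z|^2=\sum_n2f_n\ip{z_n}{A_nz_n}.
\]
Let $z(V)$ be the exact solution of \eqref{eq:SE}, so that $\chi_0V=\varrho(z(V))-X^PV$.

An inexact $z$ leaves an error in the density, which would pollute the next potential. Stochastic orbitals can remove most of it. Given the residuals $b_n=-Q(V\phi_n)-A_nz_n$, draw \emph{fresh} standard Gaussians $\omega'_{jin}$ and set
\[
\widehat\varrho(b)=\frac1s\sum_{j,i}\Real\bigg(\Big(\sum_n\omega'_{jin}\sqrt{p_{jn}}\,\overline{\phi_n}\Big)\,R_j\Big(\sum_m\omega'_{jim}\sqrt{p_{jm}}\,b_m\Big)\bigg),
\]
where $j$ runs over the Sternheimer blocks. This needs as many Hamiltonian applications as one product with $\Xt$. The first part of the next lemma is an energy-norm analogue of the error bound in \cite[Section 3.2]{HS}.

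\begin{lemma}\label{lem:res}
For all $V\in\V_0$ and all $z$ we have $|z(V)|\le\|V\|_M$ and $\|\varrho(z)\|_{M^{-1}}\le|z|$. Moreover, with $b$ the residuals of $z$,
\[
\Ex\,\big\|\varrho(z)+\widehat\varrho(b)-\varrho(z(V))\big\|_{M^{-1}}\le\theta\,|z-z(V)|.
\]
\end{lemma}

\begin{proof}
First, $|z(V)|^2=\ip V{X^QV}\le\|V\|_M^2$. Next, $\ip V{\varrho(z)}=-\sum_n2f_n\Real\ip{z_n(V)}{A_nz_n}$ is at most $\|V\|_M|z|$ in modulus, which proves the second bound.

Let $\zeta=|z-z(V)|$ and note that $z_n(V)-z_n=A_n^\dagger b_n$. The mean of $\widehat\varrho(b)$ is $\varrho(z')$, where $z'_n=Z_jb_n$ for $n\in I_j$. By \eqref{eq:Z} we have $|z+z'-z(V)|\le\theta\zeta/4$. The bias is thus at most $\theta\zeta/4$.

For the variance put $c_{jm}=\sqrt{p_{jm}}R_j^{1/2}b_m$, so that $\sum_{j,m}\|c_{jm}\|^2\le\frac54\zeta^2$ by \eqref{eq:Z}. Each summand of $\widehat\varrho(b)$ lies in $\V_0$. By \eqref{eq:X}, the $M^{-1}$-norm of such a function equals its norm as a functional on $\W$. The summand $(j,i)$ is represented in $\W$ by $\sum_{n,m}\omega'_{jin}\omega'_{jim}h_{nm}$ with $h_{nm}=B_{jn}^*c_{jm}$. By Lemma~\ref{lem:var} its variance is
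\[
\sum_{n,m}\big(\|h_{nm}\|^2+\ip{h_{nm}}{h_{mn}}\big)\le2\sum_{n,m}\|B_{jn}^*c_{jm}\|^2\le2\lambda\sum_m\|c_{jm}\|^2.
\]
The summands are independent and $s\ge40\lambda/\theta^2$. The total variance is therefore at most $5\lambda\zeta^2/(2s)\le(\theta\zeta/4)^2$.
\end{proof}

\subsection{The algorithm and its convergence}

As in fixed-point implementations of DFPT, each SE is restarted from its previous solution.

\begin{algorithm}\label{alg}
\emph{Input:} $\delta V_0\in\V_0$, a stability constant $\gamma$, the operator $\Xt$ and a number of sweeps $q\ge0$. Set $V^{(0)}=0$, $z^{(0)}=0$ and $y^{(0)}=0$. For $i=0,\dots,q$:
\begin{enumerate}
\item If $i\ge1$, run $m_n(\theta)$ CG steps on \eqref{eq:SE} with potential $V^{(i)}$ for each $n$, starting from $z_n^{(i-1)}$. Call the results $z^{(i)}$ and the residuals $b^{(i)}$. Set
\[
y^{(i)}=\varrho(z^{(i)})+\widehat\varrho(b^{(i)})-X^PV^{(i)}.
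\]
\item Set $x^{(i)}=y^{(i)}+\mathcal C\big(\delta V_0+Ky^{(i)}-V^{(i)}\big)$ and $V^{(i+1)}=\delta V_0+Kx^{(i)}$.
\end{enumerate}
\emph{Output:} $x^{(q)}$.
\end{algorithm}

\begin{theorem}\label{thm:solver}
Assume \eqref{eq:stable}, let $\theta\le\gamma/10$, and fix a realisation of $\Xt$ satisfying \eqref{eq:main}. Then
\begin{equation}\label{eq:conv}
\Ex\,\|x^{(q)}-\delta\rho\|_{\Kb}\le\frac2\gamma\Big(\frac{10\,\theta}\gamma\Big)^{q+1}\|\delta V_0\|_{\Kb^{-1}}.
\end{equation}
The number of Hamiltonian applications is at most
\begin{equation}\label{eq:ham}
q\,\mathcal N(\theta)+(q+1)(m_{\mathrm c}+1)\,S\,\max_nm_n(\theta/8).
\end{equation}
For $q=0$ no further randomness is used, and \eqref{eq:conv} holds for all $\delta V_0$ simultaneously.
\end{theorem}

\begin{proof}
Introduce
\begin{align*}
e_i&=\|V^{(i)}-V_\star\|_M, & \zeta_i&=|z^{(i)}-z(V^{(i)})|,\\
r_i&=\|\E(x^{(i)}-\delta\rho)\|_{M^{-1}}, & t_i&=\|y^{(i)}+XV^{(i)}\|_{M^{-1}}.
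\end{align*}
We have $t_0=\zeta_0=0$. Lemma~\ref{lem:res}, applied conditionally on the earlier draws, gives $\Ex t_i\le\theta\,\Ex\zeta_i$.

In step 2 let $v$ be the argument of $\mathcal C$ and $\sigma=\mathcal Cv$. Then $d=v+K\sigma$ equals $V^{(i+1)}-V^{(i)}$, and
\[
\E(x^{(i)}-\delta\rho)=x^{(i)}+XV^{(i+1)}=\big(y^{(i)}+XV^{(i)}\big)+(\sigma+Xd).
\]
Also $V^{(i+1)}-V_\star=K(x^{(i)}-\delta\rho)$. Lemmas~\ref{lem:coarse} and~\ref{lem:stab} thus yield
\[
r_i\le t_i+2\theta(e_i+e_{i+1}),\qquad e_{i+1}\le\tfrac2\gamma r_i.
\]
Since $4\theta/\gamma\le1/2$, it follows that $r_i\le2t_i+4\theta e_i$. The CG steps and Lemma~\ref{lem:res} give
\[
\zeta_{i+1}\le\theta\,|z^{(i)}-z(V^{(i+1)})|\le\theta(\zeta_i+e_i+e_{i+1}).
\]
With $u_i=\Ex(e_i+\zeta_i)$ we obtain in turn
\[
\Ex r_i\le4\theta u_i,\qquad \Ex e_{i+1}\le\tfrac{8\theta}\gamma u_i\le u_i,\qquad \Ex\zeta_{i+1}\le2\theta u_i.
\]
Hence $u_{i+1}\le(10\theta/\gamma)u_i$. Lemma~\ref{lem:stab} gives $\Ex\|x^{(q)}-\delta\rho\|_{\Kb}\le(8\theta/\gamma)u_q$ and $u_0=\|V_\star\|_M\le\frac2\gamma\|\delta V_0\|_{\Kb^{-1}}$, which proves \eqref{eq:conv}.

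CG updates its residuals recursively, so a restart needs no extra application of $H$ and a sweep costs $\mathcal N(\theta)$. Each value of $i$ further uses $m_{\mathrm c}$ products with $\Xt$ and at most one evaluation of $\widehat\varrho$. This gives \eqref{eq:ham}.
\end{proof}

\subsection{Scaling with system size}

We say that $x$ has \emph{accuracy} $\tau$ if $\|x-\delta\rho\|_{\Kb}\le\tau\|\delta V_0\|_{\Kb^{-1}}$. Since $\Kb\succeq\KH$, this implies
\[
\|\nabla\KH(x-\delta\rho)\|\le\tau\|\nabla\delta V_0\|.
\]
The error in the induced electric field is then at most $\tau$ times the applied field.

\begin{corollary}\label{cor:cost}
Consider a family of stable ground states with $N\to\infty$. Assume that $\alpha$, $\bar\rho$, $U$, $1/\eta$, $1/\gamma$, $\ell$, $\log\Ng$ and $|\Omega|/N$ are bounded by a fixed power of $\log N$, and that $\kappa=\max_n\kappa_n=O(N)$. Let $\tau\in(0,1/2]$. For large $N$ and suitable $\theta$ and $q$, each of the following holds with probability at least $1-1/N$ over $\Xt$.
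\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} reaches accuracy $\tau$ in expectation with at most $(1+o(1))\,\mathcal N(\tau)$ Hamiltonian applications. The term $o(1)$ is uniform in $\tau$.
\item[(b)] For every $\delta V_0$, it reaches accuracy $\tau$ with at most $\sqrt\kappa\,N^{1/3}\tau^{-3}\log^{O(1)}(N/\tau)$ Hamiltonian applications. For fixed $\tau$ this is $o(N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\nu=1/N$. Since $L=(\alpha|\Omega|)^{1/3}$, the second term of \eqref{eq:ham} is at most
\begin{equation}\label{eq:over}
(q+1)\sqrt\kappa\,N^{1/3}\theta^{-3}\log^{O(1)}(N/\theta).
\end{equation}
The choice $q=0$, $\theta=\gamma^2\tau/20$ proves (b).

For (a) take $\theta=N^{-1/24}$ and the least $q\ge0$ with $\frac2\gamma(10\theta/\gamma)^{q+1}\le\tau$. Then
\[
q\le\frac{\log(2/(\gamma\tau))}{\log(\gamma/(10\theta))}.
\]
In particular $q+1=O(\log(1/\tau))$, so \eqref{eq:over} is at most $N^{23/24}\log^{O(1)}(N)\log(1/\tau)$. Put $\mathcal K=\frac12\sum_n\sqrt{\kappa_n}\ge N/2$. By \eqref{eq:cost},
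\[
\mathcal N(\tau)\ge\mathcal K\log(1/\tau),\qquad \mathcal N(\theta)\le\mathcal K\log(15/\theta).
\]
Thus \eqref{eq:over} is $o(\mathcal N(\tau))$, which settles the case $q=0$. If $q\ge1$, then $\tau<20\theta/\gamma^2$, so $\log(1/\tau)\ge\frac1{25}\log N$ for large $N$. As $\log(1/\gamma)=O(\log\log N)$, we conclude that
\[
\frac{q\,\mathcal N(\theta)}{\mathcal N(\tau)}\le\frac{\log(15/\theta)}{\log(\gamma/(10\theta))}\cdot\frac{\log(2/(\gamma\tau))}{\log(1/\tau)}=1+O\Big(\frac{\log\log N}{\log N}\Big).\qedhere
\]
\end{proof}

The condition $\kappa=O(N)$ leaves room for metals, where the highest SEs have condition numbers of the order of the inverse level spacing.

\section{Conclusions}

We have shown that the dielectric operator of a stable ground state is determined, to a prescribed relative accuracy, by a number of Sternheimer equations that grows only polylogarithmically with the system. This holds with Fermi--Dirac smearing or a gap, as long as the parameters of Section~\ref{sec:param} remain controlled. It gives a preconditioner that requires no model of the material. Under the assumptions of Corollary~\ref{cor:cost} it also gives a response solver whose cost asymptotically matches the CG bound for one non-self-consistent calculation.

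These are worst-case, asymptotic statements. The constants in \eqref{eq:count} are large, and the bound exceeds $N$ at the system sizes treated in \cite{HS}. We have not run numerical experiments, so the size at which the method becomes competitive remains to be determined. The factor $\theta^{-3}$ is probably not optimal, since one power comes from the first-order separation of variables in Lemma~\ref{lem:sep}. Other open directions are Brillouin zone sampling, spin polarisation, and whether locality of $H$ improves the dependence on the temperature and the aspect ratio.

\appendix
\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Fix $j$ and $i$, drop these indices, and write $\Gamma=\sum_n\omega_nB_n$. Following the moment method for noncommutative Khintchine inequalities \cite{Buchholz}, we first show that
\begin{equation}\label{eq:mom}
\Ex(\Gamma^*\Gamma)^p\preceq(2p-1)!!\,\lambda^{p-1}\,\Ex\,\Gamma^*\Gamma\qquad(p\ge1).
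\end{equation}
By Wick's formula, $\ip x{\Ex(\Gamma^*\Gamma)^px}$ is a sum over the $(2p-1)!!$ pairings of $\{1,\dots,2p\}$. Each pairing contributes
\[
\sum\ip x{B_{n_{2p}}^*B_{n_{2p-1}}\cdots B_{n_2}^*B_{n_1}x},
\]
where the sum is over all indices that agree on each pair.

Apply the factors from right to left, summing over an index as soon as its pair is complete. At each stage we hold a family of vectors labelled by the indices of the open pairs, and we measure it in the $\ell^2$ norm. With $C_n$ denoting $B_n$ or $B_n^*$, a step acts either as $v\mapsto(C_nv)_n$ or as $(v_n)_n\mapsto\sum_nC_nv_n$, leaving the other labels untouched. These maps have squared norms $\|\sum_nC_n^*C_n\|$ and $\|\sum_nC_nC_n^*\|$, both at most $\lambda$ by \eqref{eq:var}. The first step produces $(B_nx)_n$. The last step, followed by the inner product with $x$, is the inner product with $(B_nx)_n$. There are $2p-2$ steps in between, so the contribution is at most $\lambda^{p-1}\sum_n\|B_nx\|^2$. This proves \eqref{eq:mom}.

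Let $Y=\Gamma^*\Gamma/s$ and $b=2\lambda/s$. Since $(2p-1)!!\le2^{p-1}p!$, we have $\Ex Y^p\preceq p!\,b^{p-1}\Ex Y$. For real $z$ with $|z|\le1/(2b)$ it follows that
\[
\Ex\,\mathrm e^{zY}\preceq I+(z+2bz^2)\,\Ex Y\preceq\exp\big((z+2bz^2)\,\Ex Y\big).
\]
The logarithm is operator monotone, so $\log\Ex\,\mathrm e^{zY}\preceq(z+2bz^2)\,\Ex Y$.

Finitely many independent random symmetric matrices $Y'_l$ with finite exponential moments satisfy
\[
\Ex\tr\exp\Big(\sum_lY'_l\Big)\le\tr\exp\Big(\sum_l\log\Ex\,\mathrm e^{Y'_l}\Big),
\]
see \cite[Lemma 3.4]{Tropp}. Apply this to the matrices $zY_{ji}$ and the deterministic matrix $-z\sum_{j,i}\Ex Y_{ji}$. The trace exponential is monotone and $\sum_{j,i}\Ex Y_{ji}\preceq2I$. Therefore
\[
\Ex\tr\exp\Big(z\sum_{j,i}(Y_{ji}-\Ex Y_{ji})\Big)\le d\,\mathrm e^{4bz^2}.
\]
Markov's inequality with $z=\pm t/(8b)$ bounds each of the two tails by $d\,\mathrm e^{-t^2/(16b)}=d\,\mathrm e^{-st^2/(32\lambda)}$. \qed

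\end{document}
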